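\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Analyzing Perfectly Private Genomic Count Queries with a Single Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the analysis of the mechanisms of Jiang, Seif,
Tandon and Li, which count the users carrying a given genotype pattern and
reveal nothing about a set of sensitive genotypes. Their main result states
that two local mechanisms are perfectly private and gives the exact error
probability of each. We observe that both mechanisms are deterministic
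functions of one random variable: a randomly erased copy of the non-sensitive
queried genotypes. A one-line calculation shows that this variable is
independent of the sensitive genotypes, which proves privacy. The same
independence fills in a $3\times2$ table, and each error formula is the sum of
two of its entries. The argument also gives the privacy and the exact error of
the central mechanism. Together with a short proof of the lower bound, this
establishes all five of their theorems with no added hypothesis.
\end{abstract}

\section{Introduction}

Many genetic studies begin by asking how many members of a cohort carry
certain genotypes. Since different positions of a genome are correlated, the
answer can disclose information about a sensitive position even if the query
never mentions it. Jiang, Seif, Tandon and Li \cite{jstl} gave randomized
answers that are statistically independent of the sensitive genotypes. They
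constructed two local mechanisms, run by each user, and a central mechanism,
run by a trusted server.

Their main result is the privacy and exact error of the local mechanisms
\cite[Theorems 1 and 2]{jstl}. Its proof treats the two properties separately.
Privacy is checked by expanding the output distribution. The error is found
through four further expansions, one for each mechanism and each type of
error. These run over the values of the queried and sensitive positions and
keep track of their overlap. The central mechanism needs two more
calculations.

In this paper, we prove privacy for a more informative variable than the
released answer, and then use that privacy to compute the error. The
expansions are no longer needed. Our theorems are numbered as in the arXiv
version of \cite{jstl}.

\textbf{Main Contributions:}

1) We show that the two local mechanisms are the same procedure, except for
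the bit they release after an erasure. Theorems~\ref{thm:priv}
and~\ref{thm:err} then follow from the single identity \eqref{eq:key}. The
proof uses only elementary probability and takes no sum over sensitive
genotypes.

2) We obtain both theorems on the central mechanism from the same identity,
and the lower bound from one application of the chain rule.

3) We read off from the proof a class of mechanisms within which the better
local mechanism is optimal. We also point out that an auxiliary statement,
\cite[Proposition 1]{jstl}, needs an extra hypothesis. None of the five
theorems depends on it.

\section{Related Works}

The mechanisms and the statements of Theorems 1--5 are due to \cite{jstl}. We
know of no proof of the error formulas other than the one given there.

The erasure rule that we use is not new. In \cite{ye}, Ye, Cho and
El~Rouayheb release a genome position by position, and keep each symbol with
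probability equal to its smallest conditional likelihood divided by its actual
one. Our variable $Z$ is the first step of their mechanism
\cite[Eq.~(17)]{ye}, applied to a whole block regarded as one symbol, and
\eqref{eq:key} is their privacy calculation for that step. The same ratio
starts Algorithm~1 of Rassouli and G\"und\"uz \cite{rg}. The underlying idea,
splitting off the part common to several distributions, is Doeblin
minorization; see Makur and Singh \cite{ms} for its history and its relation
to erasure channels and maximal couplings.

In \cite{jstl}, the scheme of \cite{ye} appears as a competing baseline, in
which the whole genome is sanitized, erased positions are resampled, and the
query is then evaluated. What we add is that the three mechanisms of
\cite{jstl} are themselves post-processings of a single erasure, and that this
determines their errors.

Our proof of the lower bound uses the error indicator from the textbook proof
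of Fano's inequality \cite{ct}. It condenses the argument of \cite{jstl},
which combines Fano's inequality with bounds on the information in a private
release (see also \cite[Remark 1]{rg}). Finally, independence of a prediction
from a sensitive attribute is called demographic parity in the fairness
literature. There, Xian, Yin and Zhao \cite{xyz} characterize the smallest
possible error by a Wasserstein barycenter problem. That is a different
question from the error of the given mechanisms, and we do not use their
result.

\section{Model Setup \& Problem Statement}

\begin{table}[t]
\centering
\caption{List of symbols for one user}
\label{tab:symbols}
\begin{tabular}{cl}
\hline
$W$ & Sensitive genotypes\\
$U$, $v$ & Non-sensitive queried genotypes, and their target value\\
$B$ & Indicator of a match at the sensitive queried locations\\
$A$, $Y$ & True answer and released answer\\
$p$, $\cE$ & $\Pr(A=1)$ and $\Pr(B=0)$\\
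$m(u)$ & $\min_w P_{U|W}(u|w)$\\
$\alpha$, $\beta$ & $m(v)$ and $\sum_{u\ne v}m(u)$\\
$Z$ & $U$ or the erasure symbol $*$\\
\hline
\end{tabular}
\end{table}

There are $K$ users with independent sequences $\bX^{(1)},\dots,\bX^{(K)}$ of
length $N$ over a finite alphabet. Their distributions are known, arbitrary,
and not necessarily equal. The locations in $\cS\subseteq\{1,\dots,N\}$ are
sensitive. A query specifies a set $\cL$ of locations and a pattern $v_{\cL}$,
and asks for the count
\[
T=\sum_{k=1}^K A^{(k)},\qquad A^{(k)}=\ind{\bX^{(k)}_{\cL}=v_{\cL}}.
\]

When one user is considered, we drop the index $k$ and write
\begin{gather*}
W=\bX_{\cS},\qquad U=\bX_{\cL\setminus\cS},\qquad v=v_{\cL\setminus\cS},\\
B=\ind{\bX_{\cL\cap\cS}=v_{\cL\cap\cS}}.
\end{gather*}
The only property of the query that we need is
\begin{equation}\label{eq:A}
A=B\cdot\ind{U=v},\quad\text{where $B$ is a function of $W$.}
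\end{equation}
Let $p=\Pr(A=1)$ and $\cE=\Pr(B=0)$. An empty subsequence is constant and
matches the empty pattern, so the cases $\cL\cap\cS=\emptyset$ and
$\cL\subseteq\cS$ are included. Table~\ref{tab:symbols} collects the notation.

\textbf{Data Privacy:} A local mechanism releases a bit $Y$, computed from one
user's sequence and that user's own randomness. It is \emph{perfectly private}
if $Y$ is independent of $W$. A central mechanism releases a count $\hat T$,
computed from all the sequences. It is perfectly private if $\hat T$ is
independent of $\mathbf{W}=(W^{(1)},\dots,W^{(K)})$.

\textbf{Performance (Utility):} A local mechanism is judged by its error
probability $P_e=\Pr(Y\ne A)$, and a released count by its expected absolute
error $E|\hat T-T|$.

\section{Main Results}

We treat the local mechanisms first, and then apply the same argument to the
central one.

\subsection{Local Mechanism Design}

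With $w$ ranging over the values of $W$ of positive probability, define
\begin{equation}\label{eq:R}
m(u)=\min_w P_{U|W}(u|w),\qquad R=\frac{m(U)}{P_{U|W}(U|W)}.
\end{equation}
Almost surely the denominator is positive and $0\le R\le1$. Given the user's
sequence, the mechanisms $\cM_1$ and $\cM_2$ of \cite{jstl} release $1$ with
probabilities $\mu_1$ and $\mu_2$, where
\begin{equation}\label{eq:mu}
(\mu_1,\mu_2)=
\begin{cases}
(R,\;1), & \text{if $U=v$ and $\cE\le1/2$},\\
(0,\;1-R), & \text{otherwise}.
\end{cases}
\end{equation}

\begin{thm}\label{thm:priv}
Both $\cM_1$ and $\cM_2$ are perfectly private.
\end{thm}

\begin{proof}
Given the sequence, let $Z=U$ with probability $R$, and otherwise let $Z=*$, a
new symbol. For every value $u$ of $U$,
\begin{equation}\label{eq:key}
\Pr(Z=u\,|\,W=w)=P_{U|W}(u|w)\,\frac{m(u)}{P_{U|W}(u|w)}=m(u).
\end{equation}
(If $P_{U|W}(u|w)=0$, both ends are $0$.) This does not depend on $w$, and $*$
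takes the remaining probability. Hence $Z$ is independent of $W$. Now put
\begin{equation}\label{eq:Y}
Y_1=\ind{Z=v,\ \cE\le\tfrac12},\qquad Y_2=Y_1+\ind{Z=*}.
\end{equation}
Given the sequence, $Y_1=1$ with probability $\mu_1$, and $Y_2=1$ with
probability $\mu_1+1-R=\mu_2$. So $Y_1$ and $Y_2$ realize $\cM_1$ and $\cM_2$.
Being functions of $Z$, they are independent of $W$.
\end{proof}

The independence of $Z$ and $W$ also determines the errors.

\begin{thm}\label{thm:err}
Let $\alpha=m(v)$ and $\beta=\sum_{u\ne v}m(u)$. The error probabilities of
$\cM_1$ and $\cM_2$ are as follows.

\noindent\textit{Case 1:} If $\cE\le1/2$, then
\[
P_{e,1}=p+(2\cE-1)\alpha,\qquad P_{e,2}=1-p-\beta.
\]
\textit{Case 2:} If $\cE>1/2$, then
\[
P_{e,1}=p,\qquad P_{e,2}=1-p-\beta-(2\cE-1)\alpha.
\]
\end{thm}

Appendix~\ref{app:err} proves this by writing down the joint distribution of
$Z$ and $A$. The same table explains the design: the threshold $1/2$ selects
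the likelier answer when $Z=v$, and $\cM_1$ and $\cM_2$ are the two possible
guesses when $Z=*$. Appendix~\ref{app:cor} turns this into the following
statement.

\begin{cor}\label{cor:opt}
Let $Z'$ be any random variable that is independent of $W$ and always equals
$U$ or $*$. Every bit computed from $Z'$ and independent randomness has error
probability at least $\min\{P_{e,1},P_{e,2}\}$.
\end{cor}

\begin{rmk}
The variable $Z$ does not depend on the pattern $v_{\cL}$. A user who draws
$Z$ once can therefore answer any number of queries on the locations $\cL$,
each with the error in Theorem~\ref{thm:err}, and the answers are jointly
independent of $W$.
\end{rmk}

\subsubsection{Illustrative Example}
Let $\cL=\{1,2\}$, $\cS=\{2\}$ and $v_{\cL}=(\mathsf A,\mathsf T)$. With
probability $3/4$, let $X_2=\mathsf T$ and let $X_1$ be uniform on
$\{\mathsf A,\mathsf C\}$. Otherwise let $X_2=\mathsf G$, and let $X_1$ be
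$\mathsf A$ or $\mathsf G$ with probabilities $1/4$ and $3/4$. Then $p=3/8$,
$\cE=\alpha=1/4$ and $\beta=0$, so $P_{e,1}=1/4$ and $P_{e,2}=5/8$. By
\eqref{eq:table}, the error of $\cM_1$ consists of a false $1$ with
probability $1/16$ and a false $0$ with probability $3/16$.

The example also shows that Corollary~\ref{cor:opt} does not extend to all
private mechanisms. Releasing $A$ when $X_2=\mathsf T$, and a fair bit
otherwise, is perfectly private and has error $1/8$.

\subsubsection{Lower Bound on $P_e$}
Let $H$ denote entropy in bits, $h$ the binary entropy function, and $h^{-1}$
the inverse of its restriction to $[0,1/2]$. Put $C=\ind{U=v}$.

\begin{thm}\label{thm:lb}
Every perfectly private local mechanism satisfies
\[
P_e\ge h^{-1}\big(H(A)-\min\{H(C|B),\,H(A|W)\}\big).
\]
\end{thm}

The proof, in Appendix~\ref{app:lb}, shows that the second term always attains
the minimum. The bound is therefore $h^{-1}(I(A;W))$.

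\subsubsection{Utility of the Aggregated Answer}
For $\hat T=\sum_kY^{(k)}$, the triangle inequality gives
$E|\hat T-T|\le\sum_kP_e^{(k)}$. Equality holds exactly when, almost surely,
no two users err in opposite directions. For $K\ge2$ i.i.d.\ users running the
same mechanism, this means that one of the two types of error has probability
zero. By \eqref{eq:table}, both mechanisms have this property when $\cE=0$,
and in particular when $\cL\cap\cS=\emptyset$.

\begin{rmk}
In \cite[Proposition 1]{jstl}, equality is asserted for the better of the two
mechanisms whenever the users are i.i.d. Some further condition is needed. For
two independent users from the example above, $\cM_1$ is the better mechanism,
and
\[
E|\hat T-T|=\tfrac12-4\cdot\tfrac1{16}\cdot\tfrac3{16}
=\tfrac{29}{64}<2P_{e,1}.
\]
\end{rmk}

\subsection{Centralized Mechanism}

Replace the pair $(U,W)$ in \eqref{eq:R} by $(T,\mathbf W)$, and set
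\[
m_c(t)=\min_{\mathbf w}P_{T|\mathbf W}(t|\mathbf w),\qquad
R_c=\frac{m_c(T)}{P_{T|\mathbf W}(T|\mathbf W)}.
\]
Given the data, the central mechanism of \cite{jstl} releases $\hat T=y$ with
probability
\begin{equation}\label{eq:central}
\begin{cases}
P_T(y)+(1-P_T(y))R_c, & \text{if } y=T,\\
P_T(y)(1-R_c), & \text{if } y\ne T.
\end{cases}
\end{equation}

\begin{thm}\label{thm:cpriv}
The mechanism \eqref{eq:central} is perfectly private.
\end{thm}

\begin{thm}\label{thm:cerr}
For the mechanism \eqref{eq:central},
\[
E|\hat T-T|=\sum_{t=0}^K\sum_{y\ne t}|y-t|\,P_T(y)\,\big[P_T(t)-m_c(t)\big].
\]
\end{thm}

Both are proved in Appendix~\ref{app:central}. The sums run over the possible
counts $0,\dots,K$; the upper limit is printed as $N$ in \cite{jstl}.

\section{Numerical Evaluation}

The formulas can be evaluated exactly in a small instance of the Markov model
used in \cite{jstl}. Let $X_1$ be uniform on the four bases. Let $X_2=X_1$
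with probability $\phi$, and otherwise let $X_2$ be uniform on the other three
bases. Take $\cS=\{1\}$ and $\cL=\{2\}$. Then $p=1/4$, $\cE=0$,
$\alpha=\min\{\phi,(1-\phi)/3\}$ and $\beta=3\alpha$, so
\[
P_{e,1}=\tfrac14-\alpha,\qquad P_{e,2}=3P_{e,1}.
\]
Here errors occur only after an erasure, and an erased base is uniform, which
accounts for the factor $3$. For $\phi=1/4$, $1/2$ and $1$ we get
$P_{e,1}=0$, $1/12$ and $1/4$. The first and last values meet the bound of
Theorem~\ref{thm:lb}.

\section{Conclusion}

Each mechanism of \cite{jstl} erases one variable at random and replaces an
erasure by a default answer: $0$, $1$, or a sample from the prior. The output
of the erasure step is independent of the sensitive genotypes. This one fact
yields both the privacy and the exact error of all three mechanisms.

\appendices

\section{Proof of Theorem \ref{thm:err}}\label{app:err}

\begin{proof}
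The joint probabilities of $Z$ and $A$ are
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cc}
 & A=1 & A=0\\ \hline
Z=v & (1-\cE)\alpha & \cE\alpha\\
Z\notin\{v,*\} & 0 & \beta\\
Z=* & p-(1-\cE)\alpha & 1-p-\cE\alpha-\beta
\end{array}
\end{equation}
Indeed, the first two rows have totals $\alpha$ and $\beta$ by
\eqref{eq:key}. In the first row $U=v$, so $A=B$; and $B$, being a function of
$W$, is independent of $Z$. In the second row $U\ne v$, so $A=0$. The third
row follows because the columns have totals $p$ and $1-p$.

By \eqref{eq:Y}, both mechanisms answer $1$ in the first row if $\cE\le1/2$,
and $0$ if $\cE>1/2$. Both are correct in the second row. In the third row
$\cM_1$ answers $0$ and $\cM_2$ answers $1$. Adding the entries where the
answer is wrong gives, in Case~1,
\begin{align*}
P_{e,1}&=\cE\alpha+[\,p-(1-\cE)\alpha\,],\\
P_{e,2}&=\cE\alpha+[\,1-p-\cE\alpha-\beta\,].
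\end{align*}
In Case~2 the first summand $\cE\alpha$ is replaced by $(1-\cE)\alpha$ in both
lines. These are the four stated values.
\end{proof}

\section{Proof of Corollary \ref{cor:opt}}\label{app:cor}

\begin{proof}
As in the converse of \cite[Theorem 2]{ye}, for all $u$ and $w$,
\[
\Pr(Z'=u)=\Pr(Z'=u\,|\,W=w)\le P_{U|W}(u|w).
\]
Hence $\alpha'=\Pr(Z'=v)\le\alpha$ and
$\beta'=\Pr(Z'\notin\{v,*\})\le\beta$. The derivation of \eqref{eq:table}
applies to $Z'$, with $\alpha',\beta'$ in place of $\alpha,\beta$. The error
of any guess based on $Z'$ is at least the sum of the row minima. With
$x^+=\max\{x,0\}$, this sum is
\[
\min\big\{p-(1-2\cE)^+\alpha',\ 1-p-\beta'-(2\cE-1)^+\alpha'\big\}.
\]
It is nonincreasing in $\alpha'$ and $\beta'$, and equals
$\min\{P_{e,1},P_{e,2}\}$ at $(\alpha,\beta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

\begin{proof}
Since $B$ is a function of $W$ and $A=BC$,
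\[
H(A|W)\le H(A|B)\le H(C|B).
\]
So the argument of $h^{-1}$ in the theorem is $I(A;W)$. Let $D=\ind{Y\ne A}$.
The pair $(Y,D)$ determines $A$, and $I(Y;W)=0$ by privacy. Therefore
\[
I(A;W)\le I(Y,D;W)=I(D;W|Y)\le H(D)=h(P_e).
\]
It follows that $h^{-1}(I(A;W))\le\min\{P_e,1-P_e\}\le P_e$.
\end{proof}

\section{Proof of Theorems \ref{thm:cpriv} and \ref{thm:cerr}}
\label{app:central}

\begin{proof}
Given the data, let $Z_c=T$ with probability $R_c$, and $Z_c=*$ otherwise. The
calculation \eqref{eq:key}, applied to $(T,\mathbf W)$, shows that $Z_c$ is
independent of $\mathbf W$ and that $\Pr(Z_c=t)=m_c(t)$.

Draw $T'$ from $P_T$, independently of the data and of $Z_c$. Release
$\hat T=Z_c$ if $Z_c\ne*$, and $\hat T=T'$ otherwise. Given the data,
$\hat T=y$ with probability $R_c\ind{y=T}+(1-R_c)P_T(y)$, which is
\eqref{eq:central}. The release is a function of $(Z_c,T')$, and this pair is
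independent of $\mathbf W$. This proves Theorem~\ref{thm:cpriv}.

The error is $0$ unless $Z_c=*$, and then it is $|T'-T|$. Since
$\Pr(T=t,\,Z_c=*)=P_T(t)-m_c(t)$ and $T'$ is independent of $(T,Z_c)$,
\[
E|\hat T-T|=\sum_{t=0}^K\big[P_T(t)-m_c(t)\big]\,E|T'-t|.
\]
This is Theorem~\ref{thm:cerr}.
\end{proof}

\end{document}
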